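\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\lin}{\ell^{\rm in}_n}
\newcommand{\lout}{\ell^{\rm out}_n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{On Necessary and Sufficient Design Conditions for Classical and Bayesian Asymptotics in Stochastic Differential Equations with Normal Mixture Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB} proved consistency and asymptotic normality of the maximum likelihood estimator ($MLE$) and of the posterior for a system of stochastic differential equations ($SDE$s) whose random effects follow a mixture of $M$ normal distributions. For individuals that are not identically distributed, they required convergent initial values and time horizons, moment conditions, and a positive definite limiting information matrix.

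In this article we replace these requirements by one condition, which is necessary and sufficient. Let $V_i$ be the observed information in the $i$-th path about its own random effect. The $MLE$ is consistent throughout the compact parameter space if and only if $\sum_iV_i^{4M-2}=\infty$, and otherwise no estimator is. At a given parameter value, the exponent is the number of moments needed to determine the mixture. At almost every interior value, the same condition gives strong consistency and asymptotic normality of the $MLE$, with up to $3M-1$ different rates, and asymptotic normality of the posterior. At exceptional values the posterior can be inconsistent although the $MLE$ is consistent.

When the number of components is unknown, the posterior recovers the true number $M_0$, at almost every parameter value, if and only if $\sum_iV_i^{3M_0}=\infty$.
\\[2mm]
{\it {\bf Keywords:} Asymptotic normality; Hermite polynomials; Kakutani dichotomy; Normal mixtures; Posterior consistency; Random effects; Stochastic differential equations.}
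\end{abstract}

\section{Introduction}

When a response is recorded in continuous time on each member of a population, a common model uses one stochastic differential equation ($SDE$) per individual, with a random coefficient in the drift. We study the system
\begin{equation}\label{sde}
dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad 0\le t\le T_i,\quad i=1,\dots,n.
\end{equation}
The paths are observed continuously, and $b$, $\sigma$ and the \emph{design} $(x^i,T_i)_{i\ge1}$ are known. The random effects $\phi_i$ are independent and identically distributed ($iid$), and independent of the independent Brownian motions $W_i$. Put
\[
U_i(t)=\int_0^t\frac{b}{\sigma^2}(X_i(s))\,dX_i(s),\qquad V_i(t)=\int_0^t\frac{b^2}{\sigma^2}(X_i(s))\,ds,
\]
and $U_i=U_i(T_i)$, $V_i=V_i(T_i)$. About the equations we assume only that Girsanov's formula holds.
\begin{itemize}
\item[(A1)] For every $i$ and $\varphi\in\R$, equation (\ref{sde}) with $\phi_i=\varphi$ has a solution with law $Q_{i,\varphi}$. Under $Q_{i,0}$, $U_i(\cdot)$ is a continuous local martingale with quadratic variation $V_i(\cdot)$. For the path up to any time $t\le T_i$, $dQ_{i,\varphi}/dQ_{i,0}=\exp\{\varphi U_i(t)-\varphi^2V_i(t)/2\}$.
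\end{itemize}
This representation underlies the likelihood in the earlier work on (\ref{sde}). It holds when $b$ and $\sigma$ are $C^1$ with linear growth and $V_i$ is finite under every $Q_{i,\varphi}$; see \citet{DGS13}. If $\phi_i$ has density $g_\theta$, the likelihood is $\prod_{i\le n}\lambda_\theta(U_i,V_i)$, where
\begin{equation}\label{lik}
\lambda_\theta(u,v)=\int e^{\varphi u-\varphi^2v/2}g_\theta(\varphi)\,d\varphi .
\end{equation}
We take $g_\theta$ to be the density of $\sum_{k=1}^Ma_kN(\mu_k,\omega_k^2)$. With $\beta_k=(\mu_k,\omega_k^2)$, the parameter $\theta=(a_1,\dots,a_{M-1},\beta_1,\dots,\beta_M)$ has dimension $p=3M-1$. We keep the usual compactness assumption.
\begin{itemize}
\item[(A2)] The parameter space $\Omega$ is the product of the closed simplex and $\Omega_\beta^M$, where $\Omega_\beta\subset\R\times(0,\infty)$ is compact with non-empty interior.
\end{itemize}

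For $M=1$ and a constant design, \citet{DGS13} proved consistency and asymptotic normality of the maximum likelihood estimator ($MLE$). \citet{MBa,MBb} treated non-constant designs and the posterior, and \citet{GSD} treated multivariate equations with covariates. For mixtures, \citet{DGS16} proved weak consistency of the $MLE$ in the $iid$ case. \citet{Del} reviews the subject.

The most complete results for mixtures that we know of are those of \citet{MB}. They prove consistency and asymptotic normality of the $MLE$ and the posterior in $iid$ and non-$iid$ setups, with weak consistency of the $MLE$ in the latter. Their non-$iid$ theorems assume that $(x^i,T_i)$ converges in a compact set, that $b^2/\sigma^2$ grows at most polynomially, and that the limiting information matrix is positive definite. Posterior consistency needs an exponential moment of $U_i^2$ as well.

\subsection{Need for a theory with arbitrary designs}

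Under those assumptions the information grows linearly in every direction. This excludes studies in which most individuals are followed briefly, and it leaves open how much observation a mixture really needs. We find that a weakly informative path carries information of order $V_i^j$ about the $j$-th moment of the random effect.

Let $r(\theta_0)$ be the number of moments needed to single out $g_{\theta_0}$ within the model, and consider the condition
\begin{equation}\label{main}
\sum_{i=1}^\infty V_i^{\,r(\theta_0)}=\infty .
\end{equation}
This event has probability zero or one, and the probability does not depend on the law of the random effects. Assuming only (A1) and (A2), we prove the following.
\begin{enumerate}
\item[(I)] At every $\theta_0\in\Omega$, (\ref{main}) implies consistency of the $MLE$, with a finite-sample bound whose constants do not depend on $b$, $\sigma$ or the design. If (\ref{main}) fails, there is another mixture in the model such that no estimator is consistent at both. The largest value of $r(\theta_0)$ is $4M-2$ (Theorem \ref{thm:cons}).
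\item[(II)] At almost every interior $\theta_0$, (\ref{main}) also implies strong consistency of the $MLE$ and asymptotic normality of the $MLE$ and the posterior (Theorems \ref{thm:strong}, \ref{thm:clt} and \ref{thm:bvm}). For the posterior, ``almost every'' cannot be dropped (Proposition \ref{prop:bad}).
\item[(III)] Under growth conditions much weaker than linear growth, the $MLE$ and the posterior are strongly consistent at every $\theta_0$. They are then asymptotically normal at every interior $\theta_0$ with distinct components. This covers the setups of \citet{MB}; see Section \ref{sec:ex}.
\item[(IV)] For learning the true number $M_0$ of components, the critical exponent is exactly $3M_0$ (Theorem \ref{thm:order}).
\end{enumerate}

Related results are known when the noise level is not random. \citet{DM} characterize when nonparametric deconvolution is possible with unbounded error scales. For Gaussian mixtures with a common, large noise variance, expansions of the likelihood in moment differences, and the resulting hierarchy of rates, appear in \citet{BNR}, \citet{KB} and \citet{FSWW}.

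In (\ref{sde}), however, $V_i$ is a stopping time for the Brownian motion that generates $U_i$. The Hermite polynomials in the expansion are therefore not orthogonal, and $V_i$ need not have any moments. Lemma \ref{lem:herm} substitutes for orthogonality. It extends the $L^2$ lower bound of \citet{CK} from one iterated integral to linear combinations of them, by the good-$\lambda$ method of \citet{Bur}. We avoid moment conditions by stopping each path before $(U_i(t),V_i(t))$ becomes large and bounding the remaining likelihood separately.

Section \ref{sec:mom} introduces the moments and the design indices, and Section \ref{sec:stop} derives the basic inequalities. Sections \ref{sec:mle} and \ref{sec:bayes} treat the $MLE$ and the posterior, and Section \ref{sec:order} treats an unknown number of components. Examples are given in Section \ref{sec:ex} and closing remarks in Section \ref{sec:end}. The four lemmas are proved in the supplement, whose sections carry the prefix ``S-''.

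We write $c$ and $C$ for positive constants that may change between occurrences, and $\asymp$ for two-sided bounds with such constants. The symbols $\stackrel{P}{\to}$ and $\stackrel{\mathcal L}{\to}$ stand for convergence in probability and in law, and $\mathbb I$ is the identity matrix.

\section{Likelihood and moments of the normal mixture}\label{sec:mom}

Integration in (\ref{lik}) gives
\begin{equation}\label{closed}
\lambda_\theta(u,v)=\sum_{k=1}^M\frac{a_k}{(1+\omega_k^2v)^{1/2}}\exp\left\{\frac{\omega_k^2u^2+2\mu_ku-\mu_k^2v}{2(1+\omega_k^2v)}\right\}.
\end{equation}
Let $P_\theta$ be the law of the observed sequence $(X_1,X_2,\dots)$, and let $E_*$ denote expectation under the driftless laws $Q_{i,0}$. The symbols $P$, $E$, $g_0$ and $\lambda_0$ refer to the true value $\theta_0$. The $MLE$ $\hat\theta_n$ is any measurable maximizer over $\Omega$ of
\[
\ell_n(\theta)=\sum_{i\le n}\log\frac{\lambda_\theta}{\lambda_0}(U_i,V_i).
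\]
Consistency at $\theta_0$ means that $g_{\hat\theta_n}\to g_0$ in $L^1$. If $\theta_0$ has distinct components and positive weights, this is convergence to $\theta_0$ up to label switching.

The design enters through
\[
s_{ij}=E_*(V_i\wedge1)^j,\qquad S_{n,j}=\sum_{i\le n}s_{ij},\qquad \bar S_{n,j}=3+S_{n,j},\qquad \kappa=\sup\{j\ge1:S_{n,j}\to\infty\},
\]
with $\kappa=0$ if the set is empty. Both $s_{ij}$ and $S_{n,j}$ are non-increasing in $j$.

The moments $m_j(\theta)=\int\varphi^jg_\theta(\varphi)\,d\varphi$ are polynomials in $\theta$. Write $m^{(k)}=(m_1,\dots,m_k)$ and $\Delta_j(\theta)=m_j(\theta)-m_j(\theta_0)$. Define $r=r(\theta_0)$ as the least $k$ such that $\theta\in\Omega$ and $m^{(k)}(\theta)=m^{(k)}(\theta_0)$ imply $g_\theta=g_0$. By compactness, convergence of the first $r$ moments implies consistency.

An interior point $\theta_0$ of $\Omega$ is \emph{regular} if its components $\beta_k$ are distinct. It is \emph{generic} if, for each $k\le p$, the Jacobian of $m^{(k)}$ has rank $k$ at every $\theta\in\Omega$ with $m^{(k)}(\theta)=m^{(k)}(\theta_0)$.

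\begin{lemma}\label{lem:mom}
(i) The maximum of $r(\theta_0)$ over $\Omega$ is $4M-2$. At a regular point the Jacobian of $m^{(4M-2)}$ has rank $p$.

(ii) The Jacobian of $m^{(p)}$ is non-singular almost everywhere, and almost every interior point is generic. A generic point is regular and has $r\ge p$.
\end{lemma}

These facts are essentially known: see \citet{KMV} and \citet{NLRH} for (i), and \citet{ARS} for the Jacobian in (ii). \citet{LAR} show further that $r(\theta_0)\le3M+2$ for almost every $\theta_0$.

\section{Likelihood of the stopped paths}\label{sec:stop}

\subsection{Hermite expansion}

Put $\rho(u,v)=(u^2+v)^{1/2}$. For $z=(u,v)$, give the monomial $z^\alpha=u^{\alpha_1}v^{\alpha_2}$ the weight $w(\alpha)=\alpha_1+2\alpha_2$, so that $|z^\alpha|\le\rho(z)^{w(\alpha)}$ when $v\ge0$. Define the Hermite polynomials by
\[
e^{\varphi u-\varphi^2v/2}=\sum_{k\ge0}\varphi^kH_k(u,v),\qquad H_k(z)=\sum_{w(\alpha)=k}\frac{(-1/2)^{\alpha_2}}{\alpha_1!\,\alpha_2!}z^\alpha .
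\]

\begin{lemma}\label{lem:herm}
Let $U$ be a continuous local martingale with $U(0)=0$ and quadratic variation $V$. Let $\tau$ be a finite stopping time such that $\varrho=\sup_{t\le\tau}\rho(U(t),V(t))$ is bounded. Then for all real $x_1,\dots,x_R$,
\[
E\Big\{\sum_{k=1}^Rx_kH_k(U(\tau),V(\tau))\Big\}^2\ge c_R\sum_{k=1}^Rx_k^2\,E\varrho^{2k},
\]
where $c_R>0$ depends only on $R$.
\end{lemma}

For a pair $\theta,\theta'\in\Omega$ we write $D_k=m_k(\theta)-m_k(\theta')$.

\begin{lemma}\label{lem:exp}
There is $R_0=R_0(M)$ such that, for each $R\ge R_0$, the following holds with some $A\ge1$. If $\theta,\theta'\in\Omega$, $v\ge0$ and $\rho(z)\le1/(2A)$, then $|\lambda_\theta(z)-1|\le1/2$. Moreover each of $\lambda_\theta(z)-\lambda_{\theta'}(z)$ and $\log\lambda_\theta(z)-\log\lambda_{\theta'}(z)$ has the form
\[
\sum_{k=1}^RD_kH_k(z)+\sum_{w(\alpha)\ge2}c_\alpha z^\alpha,\qquad |c_\alpha|\le A^{w(\alpha)}\max\{|D_k|:k<w(\alpha),\ k\le R\}.
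\]
In particular, the second sum is at most $C\sum_{k\le R}|D_k|\rho(z)^{k+1}$ in absolute value.
\end{lemma}

Fix an integer $R\ge\max(R_0,4M)$; it may be taken as large as we wish. Unless stated otherwise, constants in this section depend only on $\Omega$ and $R$. For $0<\epsilon\le1/(2A)$ define
\[
\tau_i=T_i\wedge\inf\{t:\rho(U_i(t),V_i(t))=\epsilon\},\qquad Z_i=(U_i(\tau_i),V_i(\tau_i)),
\]
\[
\varrho_i=\sup_{t\le\tau_i}\rho(U_i(t),V_i(t)),\qquad \cE_i=\{\varrho_i=\epsilon\}.
\]
Outside $\cE_i$ we have $Z_i=(U_i,V_i)$. By optional stopping, the path stopped at $\tau_i$ has density $\lambda_\theta(Z_i)\in[1/2,3/2]$ with respect to its driftless law.

At $z=Z_i$, the second sum in Lemma \ref{lem:exp} has second moment at most $C\epsilon^2\sum_kD_k^2E_*\varrho_i^{2k}$, with $C$ free of $\epsilon$. By Lemma \ref{lem:herm} we can therefore fix $\epsilon$ so small that
\[
E_*(\lambda_\theta-\lambda_{\theta'})^2(Z_i)\asymp\sum_{k\le R}D_k^2\,E_*\varrho_i^{2k}.
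\]
Next, $V_i(\tau_i)\le V_i\wedge1\le\epsilon^{-2}\varrho_i^2$ pointwise, and $E_*\varrho_i^{2j}\le CE_*V_i(\tau_i)^j$ by the Burkholder--Davis--Gundy inequality. Together with the bounds on the density, this gives, for $j\le R+1$,
\begin{equation}\label{s}
s_{ij}\asymp E_*\varrho_i^{2j}\asymp E_\theta\varrho_i^{2j}\asymp E_\theta(V_i\wedge1)^j,\qquad P_\theta(\cE_i)\le Cs_{ij}.
\end{equation}
Hence
\begin{equation}\label{two}
E_*(\lambda_\theta-\lambda_{\theta'})^2(Z_i)\asymp\sum_{k\le R}s_{ik}D_k^2 .
\end{equation}
Finally, the conditional density of $\phi_i$ given the stopped path is at most $2e^{|\varphi|}g_0(\varphi)$. So, for $f\ge0$,
\begin{equation}\label{cond}
E[1_{\cE_i}f(\phi_i)]\le Cs_{iR}\int f(\varphi)e^{|\varphi|}g_0(\varphi)\,d\varphi .
\end{equation}

\subsection{Equivalence and singularity}

By \citet{Kak}, two infinite products of pairwise equivalent laws are equivalent if the squared Hellinger distances $h_i^2$ of the factors are summable, and singular otherwise. Stopping a path can only decrease $h_i$, and the event $\cE_i$ contributes at most $P_\theta(\cE_i)+P_{\theta'}(\cE_i)$ to $h_i^2$. Thus (\ref{s}) and (\ref{two}) give
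\[
c\sum_{k\le R}s_{ik}D_k^2\le h_i^2\le C\sum_{k\le R}s_{ik}D_k^2+Cs_{iR}.
\]
We take $R>\kappa$ if $\kappa$ is finite, and recall that distinct mixtures differ in one of their first $4M-2$ moments. This proves the second assertion below. The first follows from (\ref{s}) and the three-series theorem.

\begin{theorem}\label{thm:dich}
Assume (A1) and (A2). Under every $P_\theta$, the series $\sum_iV_i^j$ diverges almost surely if $j\le\kappa$ and converges almost surely if $j>\kappa$. The laws $P_\theta$ and $P_{\theta'}$ are equivalent if $m_j(\theta)=m_j(\theta')$ for all $j\le\kappa$, and singular otherwise.
\end{theorem}

In particular, (\ref{main}) says that $\kappa\ge r(\theta_0)$.

\subsection{Uniform bounds for the log-likelihood}

Split $\ell_n=\lin+\lout$, where $\lin(\theta)=\sum_{i\le n}\log(\lambda_\theta/\lambda_0)(Z_i)$. Let $H$, $D$ and $\Delta$ be the column vectors with entries $H_k$, $D_k$ and $\Delta_k$, $1\le k\le R$. Put
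\begin{gather*}
d_n^2(\theta,\theta')=\sum_{k\le R}S_{n,k}D_k^2,\qquad Y_n=\sum_{i\le n}\{H(Z_i)-EH(Z_i)\},\qquad G_n=\sum_{i\le n}E_*H(Z_i)H(Z_i)^\top,\\
F_{n,k}=\sum_{w(\alpha)\ge k}A^{w(\alpha)}\max_{n'\le n}\Big|\sum_{i\le n'}(Z_i^\alpha-EZ_i^\alpha)\Big|,\qquad
\Lambda_n=\max_{n'\le n}\sup_{\theta\in\Omega}\ell^{\rm out}_{n'}(\theta).
\end{gather*}
Then $|Y_{n,k}|\le F_{n,k}$. By Lemma \ref{lem:herm} and (\ref{s}), $x^\top G_nx\asymp\sum_kS_{n,k}x_k^2$.

\begin{lemma}\label{lem:tail}
(i) For all $n$, $x\ge1$ and $1\le k\le R+1$,
\[
P\big\{F_{n,k}>C(\sqrt{xS_{n,k}}+x)\big\}\le Ce^{-x},\qquad P\big\{\Lambda_n>C(x+\log\bar S_{n,R})\big\}\le Ce^{-x}.
\]
(ii) Almost surely, $F_{n,k}^2=O(\bar S_{n,k}\log\log\bar S_{n,k})$ and $\Lambda_n=O(\log\bar S_{n,R})$.

(iii) If $\theta_0$ has positive weights, then $\lout(\theta)\ge-|\theta-\theta_0|J_n$ for all $\theta\in\Omega$. Here $J_n\ge0$, $EJ_n=O(\bar S_{n,R})$, and $J_n=O(\bar S_{n,R})$ almost surely.
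\end{lemma}

Let $\psi=\log(\lambda_\theta/\lambda_{\theta'})$. Then
\[
E\psi(Z_i)=E_{\theta'}\psi(Z_i)-E_*[(\lambda_{\theta'}-\lambda_0)(Z_i)\,\psi(Z_i)].
\]
The first term is minus a Kullback--Leibler divergence, so by (\ref{two}) it is at most $-c\sum_ks_{ik}D_k^2$. By Lemma \ref{lem:exp}, the last expectation differs from $D^\top E_*[HH^\top(Z_i)]\Delta(\theta')$ by at most
\[
C\sum_{k,l\le R}|D_k||\Delta_l(\theta')|\,E_*\varrho_i^{k+l+1}\le C\sum_{k,l\le R}|D_k||\Delta_l(\theta')|\,(s_{ik}s_{i,l+1})^{1/2}.
\]
We sum over $i$ and expand $\sum_i\{\psi(Z_i)-E\psi(Z_i)\}$ by the same lemma. The result holds for all $\theta,\theta'\in\Omega$ simultaneously. With $d=d_n(\theta,\theta')$, it reads
\begin{equation}\label{basic}
\lin(\theta)-\lin(\theta')\le-cd^2+D^\top\{Y_n-G_n\Delta(\theta')\}+\sum_{k\le R}|D_k|F_{n,k+1}+Cd\sum_{l\le R}S_{n,l+1}^{1/2}|\Delta_l(\theta')|.
\end{equation}

\section{Consistency and asymptotic normality of $MLE$ for arbitrary designs}\label{sec:mle}

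\subsection{Consistency of $MLE$ at every parameter value}

Write $d_n(\theta)=d_n(\theta,\theta_0)$. Taking $\theta'=\theta_0$ in (\ref{basic}) gives
\[
\ell_n(\theta)\le-cd_n^2(\theta)+2\sum_{k\le R}|\Delta_k(\theta)|F_{n,k}+\Lambda_n .
\]
Put $c_0=c/2$ and $\Xi_n=\sup_\theta\{\ell_n(\theta)+c_0d_n^2(\theta)\}$. The $\Delta_k$ are bounded. So, outside the events of Lemma \ref{lem:tail}(i), the middle term is at most $C(d_n\sqrt x+x)\le c_0d_n^2+C'x$. Using part (ii) in the same way, we obtain
\begin{equation}\label{Xi}
P\{\Xi_n>C(x+\log\bar S_{n,R})\}\le Ce^{-x},\qquad \Xi_n=O(\log\bar S_{n,R}+\log\log\bar S_{n,1})\quad\text{a.s.}
\end{equation}
Since $\ell_n(\hat\theta_n)\ge0$, we have $c_0d_n^2(\hat\theta_n)\le\Xi_n$. Also $\bar S_{n,R}\le\bar S_{n,j}$ for $j\le R$. This bounds the error in each moment.

Conversely, if $\kappa<r$, Theorem \ref{thm:dich} provides $\theta_1$ with $g_{\theta_1}\ne g_0$ and $P_{\theta_1}$ equivalent to $P_{\theta_0}$. A limit in probability under one of these laws is then a limit under the other. With Lemma \ref{lem:mom}(i), we have proved our first main result.

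\begin{theorem}\label{thm:cons}
Assume (A1) and (A2), and let $\theta_0\in\Omega$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $j$ there is $C$, depending only on $\Omega$ and $j$, such that for all $n$ and $x\ge1$,
\[
P\big\{S_{n,j}\,|m_j(\hat\theta_n)-m_j(\theta_0)|^2>C(x+\log\bar S_{n,j})\big\}\le Ce^{-x}.
\]
\item[(ii)] If (\ref{main}) holds, the $MLE$ is weakly consistent at $\theta_0$. It is strongly consistent if also $\log\log\bar S_{n,1}=o(S_{n,r})$.
\item[(iii)] If (\ref{main}) fails, there is $\theta_1\in\Omega$ such that no estimator is consistent at both $\theta_0$ and $\theta_1$.
\end{enumerate}
Consequently the following are equivalent: the $MLE$ is consistent throughout $\Omega$; some estimator is consistent throughout $\Omega$; $\sum_iV_i^{4M-2}=\infty$ almost surely.
\end{theorem}

\subsection{Strong consistency of $MLE$}

The iterated logarithm in (\ref{Xi}) comes from the low moments, and it may exceed $S_{n,r}$. At generic points we remove its effect by comparing $\hat\theta_n$ with a least squares estimator. We use Theorem 1 of \citet{LRW}.

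\begin{theorem}[\citealp{LRW}]\label{thm:lrw}
Let $x_1,x_2,\dots$ be non-random vectors. Let $\varepsilon_1,\varepsilon_2,\dots$ be random variables such that $\sum_tc_t\varepsilon_t$ converges almost surely whenever $\sum_tc_t^2<\infty$. Suppose that $B_N=\sum_{t\le N}x_tx_t^\top$ is eventually invertible and that $v_N=(B_N^{-1})_{kk}\to0$. Then, for every $\delta>0$, the $k$-th coordinate of $B_N^{-1}\sum_{t\le N}x_t\varepsilon_t$ is almost surely $o(\{v_N|\log v_N|^{1+\delta}\}^{1/2})$.
\end{theorem}

\subsubsection{Verification of the conditions and construction of a pilot estimator}

Let $\theta_0$ be generic and $\kappa\ge r$, so that $\kappa\ge p$. From now on constants may depend on $\theta_0$. Until Theorem \ref{thm:strong}, order relations hold almost surely and $\bar S_k$ abbreviates $\bar S_{n,k}$.

Write $E_*HH^\top(Z_i)=\sum_lx_{il}x_{il}^\top$, with at most $R$ orthogonal non-zero vectors $x_{il}$. Then $H(Z_i)-EH(Z_i)=\sum_lx_{il}\varepsilon_{il}$. The $\varepsilon_{il}$ are centred, have variance at most $3/2$, and are independent across $i$. Listed block by block, they satisfy the hypothesis of Theorem \ref{thm:lrw}, by Kolmogorov's convergence theorem applied for each $l$.

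Let $\tilde\xi_n\in\R^p$ solve $\sum_{l\le p}G_{n,kl}\tilde\xi_{n,l}=Y_{n,k}$ for $k\le p$. For $p<k\le R$ let $e_{n,k}=Y_{n,k}-\sum_{l\le p}G_{n,kl}\tilde\xi_{n,l}$. We claim that
\begin{equation}\label{pilot}
\tilde\xi_{n,l}=O(\bar S_l^{-1/2}\log\bar S_l),\qquad e_{n,k}=O(\bar S_{k\wedge r}^{1/2}\log\bar S_{k\wedge r}).
\end{equation}
The first bound is Theorem \ref{thm:lrw} for the coordinates $1,\dots,p$. For the second, use the coordinates $1,\dots,p,k$. Append to the $i$-th block a vector whose only non-zero entry is $s_{i,k\wedge r}^{1/2}$, in the last position, and give it error zero. The Schur complement of the leading $p\times p$ block then lies between $S_{n,k\wedge r}$ and $CS_{n,k\wedge r}$. Its reciprocal is $v_N$, and the last coordinate of the estimator is $v_Ne_{n,k}$. This proves (\ref{pilot}).

By the inverse function theorem, for large $n$ there is $\tilde\theta_n\in\Omega$ with
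\begin{equation}\label{tilde}
\Delta_l(\tilde\theta_n)=\tilde\xi_{n,l}\quad(l\le p),\qquad |\tilde\theta_n-\theta_0|=O(\bar S_p^{-1/2}\log\bar S_p).
\end{equation}

\subsubsection{Comparison of the $MLE$ with the pilot estimator}

The numbers $\bar S_k$ are the moments of a measure on $[0,1]$. By the Cauchy--Schwarz inequality, the ratios $t_k=\bar S_k/\bar S_{k+1}\ge1$ are non-increasing in $k$. Hence $\bar S_k\le t_k^r\bar S_r$ for all $k$. With $L=\log\bar S_r$, it follows that
\begin{equation}\label{convex}
t_k^{-1/2}\log\bar S_k\le CL,\qquad t_k^{-1/2}\log^2\bar S_k\le CL^2 .
\end{equation}
Lemma \ref{lem:tail}(ii) and (\ref{pilot})--(\ref{convex}) show that each of
\[
\bar S_k^{-1/2}F_{n,k+1}\ \ (k\le R),\qquad \bar S_{l+1}^{1/2}|\Delta_l(\tilde\theta_n)|\ \ (l\le p),\qquad \bar S_l^{1/2}|\Delta_l(\tilde\theta_n)|\ \ (p<l\le R)
\]
is $O(L)$. Apply (\ref{basic}) with $\theta=\hat\theta_n$ and $\theta'=\tilde\theta_n$, using $|G_{n,kl}|\le C(S_{n,k}S_{n,l})^{1/2}$. By Lemma \ref{lem:tail}, $\lout(\hat\theta_n)-\lout(\tilde\theta_n)\le o(\bar S_r)$. Therefore
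\begin{equation}\label{compare}
0\le\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)\le-cd^2+O(L)(1+d)+\sum_{p<k\le R}|D_ke_{n,k}|+o(\bar S_r).
\end{equation}

Suppose that $\hat\theta_n\to\theta_1$ along a subsequence, with $g_{\theta_1}\ne g_0$. Let $j\le r$ be the first index with $\Delta_j(\theta_1)\ne0$. Along the subsequence, eventually $d^2\ge c\bar S_j\ge c\bar S_r$. By (\ref{pilot}), the terms of the sum in (\ref{compare}) with $k\ge j$ are $o(d^2)$.

If $p<k<j$, then $\theta_1$ and $\theta_0$ share their first $k$ moments. By genericity, the Jacobian of $m^{(p)}$ is non-singular at both points. Hence
\[
|D_k|\le C(|\hat\theta_n-\theta_1|+|\tilde\theta_n-\theta_0|)\le C\max_{l\le p}(|D_l|+|\tilde\xi_{n,l}|)=O\big(\bar S_p^{-1/2}(d+\log\bar S_p)\big).
\]
Since $e_{n,k}=O(\bar S_{p+1}^{1/2}\log\bar S_p)$, (\ref{convex}) gives $|D_ke_{n,k}|=O(dL+L^2)=o(d^2)$. The right side of (\ref{compare}) is thus eventually negative. This contradiction proves the following theorem.

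\begin{theorem}\label{thm:strong}
Assume (A1) and (A2). At every generic $\theta_0$, condition (\ref{main}) implies that $\hat\theta_n\to\theta_0$ almost surely, up to label switching.
\end{theorem}

\subsection{Asymptotic normality of $MLE$}\label{sec:clt}

Relabel each $\theta$ so that it is as close as possible to $\theta_0$. The points that need no relabelling form a compact set $\Omega'$. If $\theta_0$ is regular, it is interior to $\Omega'$ and is the only point of $\Omega'$ with density $g_0$.

When the rates differ widely, the natural coordinates are the moments. We treat two cases together, each with its own local coordinate $\xi$.
\begin{itemize}
\item[(a)] $\theta_0$ is generic and (\ref{main}) holds. Put $\xi=m^{(p)}(\theta)-m^{(p)}(\theta_0)$, $\nu_n=S_{n,p}$ and $q=p+1$.
\item[(b)] $\theta_0$ is regular, $\nu_n=S_{n,4M-2}\to\infty$, and $S_{n,1}=O(\nu_n^\gamma)$ for some $\gamma<2$. Put $\xi=\theta-\theta_0$ and $q=1$.
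\end{itemize}
Let $\dot\Delta_k$ be the gradient of $\Delta_k$ at $\xi=0$, and put $\|\xi\|_n^2=\sum_{k\le R}S_{n,k}(\dot\Delta_k^\top\xi)^2$. In both cases $\Delta_k$ is linear in $\xi$ for $k<q$, and $S_{n,R}\le\nu_n\to\infty$. Moreover, for some $\delta>0$,
\begin{equation}\label{cases}
S_{n,q}^{1/2}/\nu_n=O(\nu_n^{-\delta}),\qquad \|\xi\|_n^2\ge c\nu_n|\xi|^2,\qquad d_n^2(\theta)\ge c\nu_n|\xi|^2 .
\end{equation}
The last inequality holds on a fixed small neighbourhood $\cN\subset\Omega'$ of $\theta_0$. In case (b) the two inequalities use Lemma \ref{lem:mom}(i).

\subsubsection{The information matrix}

Choose $\eta>0$ with $\int e^{5\eta\varphi^2}g_0<\infty$. On a small complex polydisc, $g_\theta(\varphi)$ is holomorphic in $\xi$, and comparison component by component gives $|g_\theta|\le Ce^{\eta\varphi^2}g_0$. By Cauchy's estimates,
\[
g_\theta/g_0-1=\sum_{\alpha\ne0}\xi^\alpha f_\alpha,\qquad |f_\alpha(\varphi)|\le C^{|\alpha|}e^{\eta\varphi^2},
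\]
where $\alpha$ now runs over multi-indices of length $p$. Therefore
\[
y_i(\xi):=\frac{\lambda_\theta}{\lambda_0}(U_i,V_i)-1=\sum_{\alpha\ne0}\xi^\alpha y_{i\alpha},\qquad y_{i\alpha}=E[f_\alpha(\phi_i)\mid X_i],\qquad Ey_{i\alpha}=0 .
\]
The coefficients with $|\alpha|=1$ form the score vector $\dot y_i$. The Fisher information for $\xi$ is $\mathcal I_n=\sum_{i\le n}E\dot y_i\dot y_i^\top$.

The score of the stopped path is the conditional expectation of $\dot y_i$ given that path. It is bounded, and it equals $\dot y_i$ outside $\cE_i$. Letting $\theta\to\theta'=\theta_0$ in (\ref{two}) shows that the information in the stopped paths, as a quadratic form, is $\asymp\|\xi\|_n^2$. By Jensen's inequality and (\ref{cond}), $E[1_{\cE_i}(|\dot y_i|^2+|\dot y_i|^4)]\le Cs_{iR}$. Since $S_{n,R}|\xi|^2\le C\|\xi\|_n^2$, we conclude that
\begin{equation}\label{info}
\xi^\top\mathcal I_n\xi\asymp\|\xi\|_n^2,\qquad \sum_{i\le n}E(\xi^\top\dot y_i)^4\le C|\xi|^2\|\xi\|_n^2 .
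\end{equation}
So $\mathcal I_n$ is eventually positive definite, and $w_i=\mathcal I_n^{-1/2}\dot y_i$ satisfies $\sum_{i\le n}E|w_i|^4\le C/\nu_n$. Lyapunov's theorem and Markov's inequality give
\begin{equation}\label{score}
\zeta_n:=\sum_{i\le n}w_i\stackrel{\mathcal L}{\to}N(0,\mathbb I),\qquad \sum_{i\le n}w_iw_i^\top=\mathbb I+O_P(\nu_n^{-1/2}),\qquad \max_{i\le n}|w_i|=O_P(\nu_n^{-1/4}).
\end{equation}

\subsubsection{Quadratic approximation and localization}

Let $|\alpha|\ge2$. Then $\int\varphi^kf_\alpha g_0=0$ for $0\le k<q$, because these moments are affine in $\xi$. For $\rho(u,v)\le1$, Taylor's formula in $\varphi$ gives
\[
\Big|e^{\varphi u-\varphi^2v/2}-\sum_{k<q}\varphi^kH_k(u,v)\Big|\le C\rho(u,v)^q(1+|\varphi|)^{2q}e^{|\varphi|}.
\]
Thus $|y_{i\alpha}|\le C^{|\alpha|}\varrho_i^q$ outside $\cE_i$. Using (\ref{cond}) on $\cE_i$, we get $Ey_{i\alpha}^2\le C^{|\alpha|}s_{iq}$. Let $y_i'(\xi)=y_i(\xi)-\xi^\top\dot y_i$. Summation over $\alpha$ shows that, for small $t$,
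\begin{equation}\label{rem}
E\sup_{|\xi|\le t}\Big\{\Big|\sum_{i\le n}y_i'(\xi)\Big|+\Big(\sum_{i\le n}|y_i'(\xi)|^2\Big)^{1/2}\Big\}\le Ct^2S_{n,q}^{1/2}.
\end{equation}

Put $h=\mathcal I_n^{1/2}\xi$ and $K_n=\log\nu_n$, so that $y_i=h^\top w_i+y_i'$. If $|h|\le K_n$, then $|\xi|\le CK_n\nu_n^{-1/2}$, and the bound in (\ref{rem}) is $O(K_n^2\nu_n^{-\delta})$. Combining this with (\ref{score}) and $\log(1+y)=y-y^2/2+O(|y|^3)$, we obtain
\begin{equation}\label{lan}
\sup_{|h|\le K_n}\big|\ell_n-h^\top\zeta_n+\tfrac12h^\top h\big|\stackrel{P}{\to}0 .
\end{equation}
The argument is valid for complex $h$. By Cauchy's estimates, the Hessian of $\ell_n$ in $h$ therefore tends to $-\mathbb I$ in probability, uniformly on $|h|\le K_n-1$.

Let $\cN_n=\{\theta\in\cN:|h|\le K_n\}$. On $\cN$, (\ref{cases}) and (\ref{info}) give
\[
c|h|\le\|\xi\|_n\le d_n+CS_{n,q}^{1/2}|\xi|^2\le d_n+C\nu_n^{-\delta}d_n^2 .
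\]
So $d_n\ge cK_n$ on $\cN\setminus\cN_n$. On $\Omega'\setminus\cN$, compactness gives $d_n^2\ge cS_{n,r}$. Hence
\[
\mathcal D_n:=\inf_{\Omega'\setminus\cN_n}d_n^2\ge c\min(K_n^2,S_{n,r}),\qquad \mathcal D_n/\log\bar S_{n,R}\to\infty .
\]
By (\ref{Xi}), with probability tending to one,
\begin{equation}\label{far}
\ell_n(\theta)\le-c_0d_n^2(\theta)/2\quad\text{for all }\theta\in\Omega'\setminus\cN_n .
\end{equation}
The relabelled $MLE$ then lies in $\cN_n$, and by (\ref{lan}) its coordinate $h$ equals $\zeta_n+o_P(1)$. This proves the next theorem.

\begin{theorem}\label{thm:clt}
Assume (A1), (A2), and either (a) or (b). Let $\hat\xi_n$ be the coordinate of the relabelled $MLE$, and $\hat{\mathcal I}_n$ the observed information for $\xi$ at $\hat\xi_n$. Then $\mathcal I_n$ is positive definite for large $n$, and
\[
\mathcal I_n^{1/2}\hat\xi_n\stackrel{\mathcal L}{\to}N(0,\mathbb I),\qquad \mathcal I_n^{-1/2}\hat{\mathcal I}_n\mathcal I_n^{-1/2}\stackrel{P}{\to}\mathbb I .
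\]
In case (a), $\mathcal I_n\asymp{\rm diag}(S_{n,1},\dots,S_{n,p})$. So, for each $j\le p$, the error in the $j$-th moment has exact order $S_{n,j}^{-1/2}$.
\end{theorem}

\section{Consistency and asymptotic normality of the Bayesian posterior for arbitrary designs}\label{sec:bayes}

Let $\pi$ be a prior on $\Omega$, and let $\pi_n(d\theta)\propto e^{\ell_n(\theta)}\pi(d\theta)$ be the posterior.

\subsection{Posterior consistency}

Suppose that, for some $K$ and all small $t>0$,
\begin{equation}\label{prior}
\pi\{|\theta-\theta_0|\le t\}\ge t^K .
\end{equation}
We have $E|e^{\ell_n(\theta)}-1|\le n\|g_\theta-g_0\|_1\le Cn|\theta-\theta_0|$. So the $\pi$-average of $e^{\ell_n}$ over $\{|\theta-\theta_0|\le n^{-3}\}$ differs from one by $O(n^{-2})$ in mean, and tends to one almost surely. Thus eventually $\int e^{\ell_n}d\pi\ge n^{-3K}/2$. On the other hand, (\ref{Xi}) gives $\ell_n\le O(\log n)-c_0d_n^2$ almost surely. The ratio of these bounds yields the following.

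\begin{theorem}\label{thm:post}
Assume (A1), (A2) and (\ref{prior}), with $\theta_0\in\Omega$ arbitrary. For every sequence $L_n\to\infty$, $\pi_n\{d_n^2(\theta)>L_n\log n\}\to0$ almost surely. In particular, the posterior is strongly consistent at $\theta_0$ if $\log n=o(S_{n,r})$.
\end{theorem}

\subsection{Asymptotic normality of the posterior}

We return to cases (a) and (b), and regard $\pi$ as the law of the relabelled parameter on $\Omega'$. We assume the following, which holds for any positive continuous density on $\Omega$.
\begin{itemize}
\item[(A3)] $\pi$ has a Lebesgue density that is positive and continuous at $\theta_0$ and, in case (a), bounded.
\end{itemize}
By (\ref{lan}), the posterior density of $h$ conditional on $\cN_n$ approaches that of $N(\zeta_n,\mathbb I)$, in $L^1$ and locally uniformly. Also $\int_{\cN_n}e^{\ell_n}d\pi\ge c(\det\mathcal I_n)^{-1/2}$ with probability tending to one. By (\ref{far}), the conditioning can be removed if
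\begin{equation}\label{tail}
e^{-c_0\mathcal D_n/4}\int e^{-c_0d_n^2/4}\,d\pi=o\big((\det\mathcal I_n)^{-1/2}\big).
\end{equation}
In case (b) this holds because $\mathcal D_n\ge c\log^2\nu_n$ and $\det\mathcal I_n=O(\nu_n^{2p})$.

In case (a), $\det\mathcal I_n\asymp\prod_{j\le p}S_{n,j}$. Given $\theta_1\in\Omega$, let $k\in\{0,\dots,p\}$ be maximal such that $\theta_1$ and $\theta_0$ share their first $k$ moments. By genericity, $m_1,\dots,m_k$ are part of a coordinate system near $\theta_1$. So the integral in (\ref{tail}), restricted to a small neighbourhood of $\theta_1$, is at most $C\prod_{j\le k}S_{n,j}^{-1/2}$. If $k<p$, this bound acquires the further factor
\[
e^{-cS_{n,k+1}}\le CS_{n,k+1}^{-(p-k)/2}\le C\prod_{k<j\le p}S_{n,j}^{-1/2}.
\]
Finitely many such neighbourhoods cover $\Omega$, and $\mathcal D_n\to\infty$. This proves (\ref{tail}), and with it the next theorem.

\begin{theorem}\label{thm:bvm}
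Assume (A1)--(A3), and either (a) or (b). Then the posterior is weakly consistent at $\theta_0$, and
\[
\big\|\pi_n(\xi\in\cdot\,)-N(\hat\xi_n,\mathcal I_n^{-1})\big\|_{TV}\stackrel{P}{\to}0 .
\]
In case (b), the posterior density of $\mathcal I_n^{1/2}(\theta-\hat\theta_n)$ also converges in probability to the standard normal density, uniformly on compact sets. In these statements $\mathcal I_n$ may be replaced by $\hat{\mathcal I}_n$.
\end{theorem}

\subsection{Failure of posterior consistency at a non-generic point}

Let $M=2$, and let $\Omega_\beta$ be a rectangle with $(\pm1,1)$ and $(0,2)$ in its interior. Take the uniform prior and the regular true value $\frac12N(-1,1)+\frac12N(1,1)$. Let $b=\sigma=1$, so that $V_i=T_i$. Put $T_i=1$ on an infinite set with $o(\log\log n)$ elements up to $n$, and $T_i=i^{-3/10}$ elsewhere. Then
\[
\kappa=\infty,\qquad S_{n,3}\asymp n^{1/10},\qquad \bar S_{n,4}=o(\log\log n).
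\]
Write $v_n=(S_{n,1}S_{n,2}S_{n,3})^{-1/2}$. The true variances are equal, so the Jacobian of $m^{(5)}$ is non-singular at $\theta_0$ (Section \ref{S1}). By (\ref{Xi}), the integral of $e^{\ell_n}$ over a small neighbourhood of the two labellings of $\theta_0$ is at most $v_n\exp\{O_P(\bar S_{n,4})\}$.

Now consider the point $a_1=1/2$, $\beta_1=\beta_2=(0,2)$, which shares three moments with $\theta_0$. Put $x=\mu_1-\mu_2$ and $y=(1-2a_1)x^2+3(\omega_1^2-\omega_2^2)$. Near this point $(a_1,x,y,m_1,m_2)$ are smooth coordinates, and
\[
m_3=a_1(1-a_1)xy+3m_1m_2-2m_1^3 .
\]
Let $\mathcal B_n$ be the part of a fixed neighbourhood on which $|m_1|\le S_{n,1}^{-1/2}$, $|m_2-2|\le S_{n,2}^{-1/2}$ and $|xy|\le S_{n,3}^{-1/2}$. Then $\pi(\mathcal B_n)\ge cv_n\log n$, and $d_n^2\le C\bar S_{n,4}$ on $\mathcal B_n$.

The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so (\ref{two}) gives $-E\lin\le Cd_n^2$. With Lemma \ref{lem:tail}(iii) and $E\ell_n^+\le Ee^{\ell_n}=1$, it follows that $E|\ell_n|\le C\bar S_{n,4}$ on $\mathcal B_n$. Jensen's inequality now gives
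\[
\int e^{\ell_n}d\pi\ge v_n(\log n)\exp\{-O_P(\bar S_{n,4})\}.
\]
The ratio of the two integrals is at most $\exp\{o_P(\log\log n)\}/\log n$, which proves the following.

\begin{proposition}\label{prop:bad}
In this example the $MLE$ is consistent throughout $\Omega$, but the posterior probability of some $L^1$-neighbourhood of $g_0$ tends to zero in probability.
\end{proposition}

\section{Bayesian asymptotics with an unknown number of components}\label{sec:order}

Now let $M$ have a prior that charges every integer from $1$ to $M_{\max}\le\infty$. Fix a non-empty open set $O\subset\R\times(0,\infty)$, which may be unbounded. Let $\Theta_M$ be the product of the open simplex and $O^M$. Given $M$, let $\theta$ have a prior with a positive Lebesgue density on $\Theta_M$.

The first half of the next proof uses the martingale argument of \citet{Doob}, which \citet{Nob} and \citet{Mil} applied to directly observed $iid$ mixtures.

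\begin{theorem}\label{thm:order}
Assume (A1) and $M_0<M_{\max}$. For Lebesgue almost every $\theta_0\in\Theta_{M_0}$, the following hold $P_{\theta_0}$-almost surely.
\begin{enumerate}
\item[(i)] If $\sum_iV_i^{3M_0}=\infty$, then $\pi_n(M=M_0)\to1$.
\item[(ii)] If $\sum_iV_i^{3M_0}<\infty$, then $\pi_n(M=M_0+1)$ has a strictly positive limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbb P$ be the joint law of $M$, $\theta$ and the data.

(i) Let $m$ be the vector of the first $3M_0$ moments of $g_\theta$. For $K\ge2$, consider the event that $M\le K$ and all components lie in $[-K,K]\times[1/K,K]$. These mixtures belong to a model satisfying (A2). By Theorem \ref{thm:cons}(i), $m$ is consistently estimated on this event. Letting $K\to\infty$, we see that $m$ is $\mathbb P$-almost surely a function of the data.

Let $\mathcal M_k$ be the image of $\Theta_k$ under $m$; it is $\sigma$-compact. Suppose that $k\le M_0$ and $k<k'$. The image of $\Theta_k$ under $m^{(3k)}$ is Lebesgue null in $\R^{3k}$, since $\Theta_k$ has dimension $3k-1$. Given $M=k'$, the vector $m^{(3k)}$ has an absolutely continuous law, by Lemma \ref{lem:mom}(ii). So $\mathbb P(m\in\mathcal M_k\mid M=k')=0$. Hence, up to a null set,
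\[
\{M=M_0\}=\Big\{m\in\mathcal M_{M_0}\setminus\bigcup_{k<M_0}\mathcal M_k\Big\}.
\]
This event is determined by the data. By martingale convergence, $\pi_n(M=M_0)\to1_{\{M=M_0\}}$ almost surely, and Fubini's theorem gives (i).

(ii) Here $\kappa\le p_0=3M_0-1$. The martingale $\pi_n(M=M_0+1)$ converges. Let $F$ be the event that its limit is zero. Then $\mathbb P(F\mid M=M_0+1)=0$.

Suppose that $\mathcal Z=\{\theta\in\Theta_{M_0}:P_\theta(F)>0\}$ has positive measure. By Lemma \ref{lem:mom}(ii), there is an open ball $B\subset\Theta_{M_0}$ on which $m^{(p_0)}$ is a diffeomorphism, and a compact set $\mathcal K\subset m^{(p_0)}(B\cap\mathcal Z)$ of positive measure.

Add to $\theta\in B$ a component $\beta$, taken from a fixed compact ball in $O$, with weight $t$. The moment vector becomes $(1-t)m^{(p_0)}(\theta)+t\,m^{(p_0)}(\beta)$, where $m^{(p_0)}(\beta)$ lists the moments of that component. For all small $t>0$ and all such $\beta$, this vector lies in $\mathcal K$ for a set of $\theta$ of positive measure.

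So a set of positive measure in $\Theta_{M_0+1}$ consists of mixtures that share their first $p_0$ moments with a point of $\mathcal Z$. By Theorem \ref{thm:dich}, each of them gives $F$ positive probability. This contradicts $\mathbb P(F\mid M=M_0+1)=0$. Hence $\mathcal Z$ is null.
\end{proof}

\section{Examples of designs}\label{sec:ex}

\subsection{Designs with linear growth of information}

In the $iid$ setup, $S_{n,j}\asymp n$ for every $j$, unless $V_1=0$ almost surely. In the non-$iid$ setup of \citet{MB}, $\theta_0$ is interior and $\mathcal I_n/n$ has a positive definite limit, so $\theta_0$ is regular. The derivation of (\ref{info}) gives $\mathcal I_n\le CS_{n,1}\mathbb I$ for any design. Hence $S_{n,1}\ge cn$, and Jensen's inequality gives $S_{n,j}\ge c^jn$.

Thus Theorems \ref{thm:cons}(ii) and \ref{thm:post}, and case (b) of Theorems \ref{thm:clt} and \ref{thm:bvm}, apply whenever $\liminf S_{n,1}/n>0$. They need no convergence of the design, no growth or moment conditions, and no hypothesis on the information matrix. They also strengthen the consistency of the $MLE$ in the non-$iid$ case from weak to strong.

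\subsection{Shrinking time horizons}

Let $b$ and $\sigma$ be continuous, and let the $x^i$ lie in a compact set on which neither vanishes. Within a fixed distance of this set, $\sigma^2$ and $b^2/\sigma^2$ are bounded above and away from zero. By the Burkholder--Davis--Gundy inequality, the driftless path travels that distance by time $t$ with probability at most $C_jt^j$, for every $j$. It follows that $s_{ij}\asymp(T_i\wedge1)^j$. So $V_i$ may be replaced by $T_i$ in all our criteria.

For $T_i=i^{-\gamma}$, the $MLE$ is therefore strongly consistent throughout $\Omega$ if and only if $\gamma\le1/(4M-2)$. The posterior recovers $M_0$ at almost every parameter value if and only if $\gamma\le1/(3M_0)$.

The initial values matter too. For $b(x)=x$, $\sigma=1$ and $x^i=0$, Brownian scaling gives $s_{ij}\asymp(T_i\wedge1)^{2j}$, and both thresholds for $\gamma$ are halved.

\section{Summary and discussion}\label{sec:end}

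In the normal mixture model, the data separate two mixtures exactly when they differ in a moment of some order $j$ with $\sum_iV_i^j=\infty$. The $MLE$ estimates all these moments consistently, at every parameter value. At generic values, the condition that makes consistent estimation possible also gives strong consistency and classical and Bayesian asymptotic normality. The proofs use the equations only through (A1). They therefore also cover coefficients that depend on the individual or on time, a known additive drift, and vector-valued paths.

Some restrictions remain. The random effect is scalar, and the parameter space is compact outside Section \ref{sec:order}. At non-generic points our conditions for strong consistency, posterior consistency and asymptotic normality are sufficient, and we do not claim that they are necessary. Proposition \ref{prop:bad} shows that the posterior needs some condition beyond (\ref{main}) there.

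\bigskip
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:mom}}\label{S1}

(i) A non-trivial linear combination of $K$ normal densities with distinct variances has at most $2K-2$ zeros \citep{KMV}. A bound on the number of sign changes is preserved under pointwise limits. So $g_\theta-g_{\theta'}$, and any directional derivative of $g_\theta$, changes sign at most $4M-2$ times. If such a function $f$ is not identically zero, there is a non-zero polynomial $Q$ of degree at most $4M-2$ with $Qf\ge0$, and then $\int Qf>0$. Since $\int f=0$, one of the moments of $f$ of orders $1,\dots,4M-2$ is non-zero. This gives $r\le4M-2$.

At a regular point, a directional derivative is a sum of distinct normal densities multiplied by polynomials that are not all zero. One term dominates at $+\infty$, so the sum is not identically zero. This gives the assertion on the rank.

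For the lower bound on $\max r$, choose points $(\mu,s+kt)\in\Omega_\beta$, $0\le k\le2M-1$, with $t>0$. Give them the weights $2^{2-2M}\binom{2M-1}{k}$. The even and the odd indices define two distinct $M$-component mixtures. Their moment generating functions differ by
\[
2^{2-2M}e^{\mu z+sz^2/2}(1-e^{tz^2/2})^{2M-1}=O(z^{4M-2}),
\]
so their first $4M-3$ moments agree.

(ii) Take positive weights, distinct means and a common variance $s$. Suppose that $Q$ has degree at most $p$ and $\nabla_\theta\int Qg_\theta=0$. Let $\tilde Q(\mu)$ be the mean of $Q$ under $N(\mu,s)$; it is a polynomial of the same degree. Its derivative in $s$ is $\tilde Q''/2$. So $\tilde Q$ takes a common value at the $\mu_k$, and $\tilde Q'=\tilde Q''=0$ there. Since $3M>p$, $Q$ is constant. The Jacobian determinant of $m^{(p)}$ is thus non-zero at this point and, being a polynomial, almost everywhere.

It follows that, for $k\le p$, preimages of null sets under $m^{(k)}$ are null. The critical values of $m^{(k)}$ form a null set by Sard's theorem, so almost every interior point is generic. At a generic point the Jacobian of $m^{(p)}$ is non-singular. This forces distinct components. It also lets $m_p$ vary while $m^{(p-1)}$ stays fixed, so $r\ge p$. \qed

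\section{Proof of Lemma \ref{lem:herm}}

Assume that $x\ne0$. Put $f=\sum_kx_kH_k$, $\Psi(t)^2=\sum_kx_k^2t^{2k}$ and $f^*=\sup_{s\le\tau}|f(U(s),V(s))|$. Since $f_v+f_{uu}/2=0$, the process $f(U,V)$ stopped at $\tau$ is a bounded martingale. By Doob's inequality it suffices to prove $E\Psi(\varrho)^2\le CEf^{*2}$.

By the Dambis--Dubins--Schwarz theorem we may assume that $U$ is a Brownian motion for some filtration, that $V(s)=s$, and that $\tau$ is a stopping time of that filtration. Let $\varsigma_t$ be the first time at which $\rho(U(s),s)=t$. We claim that for each $\eta>0$ there is $\delta=\delta(\eta,R)>0$ such that
\begin{equation}\label{small}
P\Big\{\sup_{s\le\varsigma_{2t}}|f(U(s),s)|\le\delta\Psi(t)\ \Big|\ \mathcal F_{\varsigma_t}\Big\}\le\eta\qquad(t>0).
\end{equation}

By scaling we may take $t=1$ and $|x|=1$. At time $\varsigma_1$ the process is at a point $(u,v)$ with $u^2+v=1$. Choose $s_0\le1/2$ so small that a Brownian motion leaves $[-1/2,1/2]$ by time $s_0$ with probability at most $\eta/2$. Outside the corresponding event, $\varsigma_2>\varsigma_1+s_0$.

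The value of $f$ at time $\varsigma_1+s_0$ is $f(u+\sqrt{s_0}\,\zeta,v+s_0)$, with $\zeta$ standard normal and independent of $\mathcal F_{\varsigma_1}$. As $x$, $u$ and $v$ vary, these polynomials in $\zeta$ form a compact set that does not contain zero. On this set, $Q\mapsto P\{|Q(\zeta)|\le\delta\}$ is upper semicontinuous and decreases to zero as $\delta\downarrow0$. By Dini's theorem it is uniformly at most $\eta/2$ for small $\delta$. This proves (\ref{small}).

Since $\{\varrho\ge t\}=\{\tau\ge\varsigma_t\}\in\mathcal F_{\varsigma_t}$, (\ref{small}) implies
\[
P\{\varrho\ge2t\}\le\eta P\{\varrho\ge t\}+P\{f^*>\delta\Psi(t)\}.
\]
Integration against $d\Psi(t)^2$ gives
\[
4^{-R}E\Psi(\varrho)^2\le E\Psi(\varrho/2)^2\le\eta E\Psi(\varrho)^2+\delta^{-2}Ef^{*2}.
\]
All terms are finite, and $\eta=4^{-R}/2$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:exp}}

We use the device of the Bautin ideal; see \citet{FY}. \citet{BS} applied Hilbert's basis theorem to moments of mixtures.

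By the basis theorem, the ideal of $\R[\theta,\theta']$ generated by all the $D_k$ is generated by $D_1,\dots,D_{R_0}$, for some $R_0$. By (\ref{closed}), $\Phi=\lambda_\theta(z)-\lambda_{\theta'}(z)$ is holomorphic in $(z,\theta,\theta')$ near $\{0\}\times\Omega^2$. By (\ref{lik}), its Taylor series in $z$ is $\sum_kD_kH_k(z)$.

Fix a point of $\{0\}\times\Omega^2$. The germs of holomorphic functions there form a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal and $\mathfrak a$ the ideal generated by $D_1,\dots,D_{R_0}$. Truncating the series in $z$ shows that $\Phi\in\mathfrak a+\mathfrak m^N$ for every $N$. By Krull's intersection theorem, $\bigcap_N(\mathfrak a+\mathfrak m^N)=\mathfrak a$, so $\Phi\in\mathfrak a$. Therefore $|\Phi|\le C\max_{k\le R_0}|D_k|$ near the point.

By compactness, this bound holds for all $\theta,\theta'\in\Omega$ on a polydisc $|u|,|v|\le\delta\le1$. Shrink $\delta$ so that $|\lambda_\theta-1|\le1/2$ there. The same bound then holds for the difference of the logarithms. By Cauchy's estimates, the Taylor coefficients of weight $w$ of both differences are at most $C\delta^{-w}\max_{k\le R_0}|D_k|$. This settles the weights $w>R$.

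For $w\le R$, the part of $\lambda_\theta$ of weight $w$ is $m_wH_w$. The corresponding part of $\log\lambda_\theta$ is $m_wH_w$ plus terms whose coefficients are polynomials in $m_1,\dots,m_{w-1}$. These polynomials are Lipschitz on bounded sets. Taking $A$ large gives the bound on $c_\alpha$, and summing a geometric series gives the last assertion. \qed

\section{Proof of Lemma \ref{lem:tail}}

(i) Let $w=w(\alpha)\ge k$. The variables $Z_i^\alpha$ are independent and bounded by $\epsilon^w$. By (\ref{s}), their variances are at most $C\epsilon^{2w}s_{ik}$. Bernstein's maximal inequality gives, outside an event of probability $2e^{-x-w}$,
\[
\max_{n'\le n}\Big|\sum_{i\le n'}(Z_i^\alpha-EZ_i^\alpha)\Big|\le C\epsilon^w\big\{\sqrt{S_{n,k}(x+w)}+x+w\big\}.
\]
There are at most $w+1$ monomials of weight $w$, and $A\epsilon\le1/2$. Summation proves the bound for $F_{n,k}$.

For $\Lambda_n$ we use upper brackets, as in \citet{WS}. There is a multiple $\Gamma$ of a normal density such that $|g_\theta-g_{\theta'}|\le|\theta-\theta'|\Gamma$ for all $\theta,\theta'\in\Omega$. Put $\eta=1/\bar S_{n,R}$ and take an $\eta$-net $\{\theta^l\}$ of $\Omega$ with at most $C\eta^{-p}$ points. Let $\lambda^l$ be the function (\ref{lik}) formed with $g_{\theta^l}+\eta\Gamma$.

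If $|\theta-\theta^l|\le\eta$, then $\lambda_\theta\le\lambda^l$ everywhere and $\lambda^l(Z_i)\le(1+C\eta)\lambda_\theta(Z_i)$. Individuals for whom $\cE_i$ does not occur contribute nothing to $\lout$. Hence, for $n'\le n$,
\[
\ell^{\rm out}_{n'}(\theta)\le\log\prod_{i\le n'}\frac{\lambda^l(U_i,V_i)\,\lambda_0(Z_i)}{\lambda_0(U_i,V_i)\,\lambda^l(Z_i)}+C\eta\sum_{i\le n}1_{\cE_i}.
\]
The factors are independent and have mean one, by optional stopping. By the maximal inequality for non-negative martingales, the first term exceeds $x+\log(C\eta^{-p})$ for some $l$ and $n'$ with probability at most $e^{-x}$. For the second term, (\ref{s}) gives
\[
E\exp\Big(\eta\sum_{i\le n}1_{\cE_i}\Big)\le\exp\Big(2\eta\sum_{i\le n}P(\cE_i)\Big)\le C,
\]
and Markov's inequality applies.

(ii) The sequence $F_{n,k}$ is non-decreasing in $n$. If $S_{n,k}$ is bounded, (i) shows that $F_{n,k}$ is almost surely bounded. Otherwise apply (i), with $x=2\log N$, at the first $n$ for which $S_{n,k}\ge2^N$, and use the Borel--Cantelli lemma. The argument for $\Lambda_n$ is the same.

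(iii) We have $\log(g_\theta/g_0)(\varphi)\ge-C|\theta-\theta_0|(1+\varphi^2)$. Near $\theta_0$ this follows by comparing the mixtures term by term. Elsewhere it follows from $|\log g_\theta|\le C(1+\varphi^2)$. By Jensen's inequality,
\[
\log\frac{\lambda_\theta}{\lambda_0}(U_i,V_i)=\log E\Big[\frac{g_\theta}{g_0}(\phi_i)\,\Big|\,X_i\Big]\ge-C|\theta-\theta_0|\,E[1+\phi_i^2\mid X_i].
\]
By Lemma \ref{lem:exp}, $\log(\lambda_\theta/\lambda_0)(Z_i)\le C|\theta-\theta_0|$. So we may take $J_n=C\sum_{i\le n}1_{\cE_i}E[1+\phi_i^2\mid X_i]$. By (\ref{cond}), its independent summands have mean and variance at most $Cs_{iR}$. Since $\sum_is_{iR}/\bar S_{i,R}^2<\infty$, Kolmogorov's strong law completes the proof. \qed

\end{document}
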